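# Sharp smoothness of exact generators for singular distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinn and Rawat base their analysis of Generative Adversarial Networks on the fact that every distribution with full support on a Peano space is a continuous image of one uniform variable. The generator is a space-filling curve. We ask how much of its roughness more latent variables can remove when the distribution is singular. Suppose a distribution on $[0,1]^k$ has a uniform component and gives mass $O(r^\delta)$ to balls of radius $r$. We construct exact generators with $l$ latent variables and any smoothness below $1/(k-\delta+\delta/l)$. This exponent is sharp for Cantor-like data and for $L^q$ densities. For a union of manifold patches of dimension up to $d$, the critical smoothness is $\min\{l/d,1/\kappa\}$, where $\kappa\ge2$ is the codimension of the narrowest passage that cannot be avoided.

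## 1 INTRODUCTION

A Generative Adversarial Network (GAN) represents a distribution $P$ as the law of $g(Z)$, where $Z$ is a simple latent variable. The theoretical training objective reaches its optimal value $-\log 4$ precisely when this representation is exact.

Sinn and Rawat [1] develop the theory for discrete and continuous distributions alike, and so they need exact generators in great generality. Their Theorem 2.1 obtains a continuous one from a result of Schoenfeld [2], with $Z$ uniform on $[0,1]$. They conclude that neither differentiability nor a large latent space is needed in principle. This leaves a question open. Is their generator rough because it has only one latent variable, or does the distribution force the roughness?

We answer this for distributions whose components have different dimensions. The main example is low-dimensional data mixed with the uniform distribution. This is the mixture that the regularizer produces in Appendix A.2 of [1].

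**Our contributions.** We prove three main results.

- First, a construction of exact generators whose smoothness improves with the latent dimension. It allows singular components and unbounded densities.
- Second, an isoperimetric inequality for generators of any smoothness. It shows that the construction is optimal for Cantor-like data and for the class of $L^q$ densities.
- Third, a formula for the critical smoothness of a union of manifold patches, given by a bottleneck problem on a finite graph. No uniform component is needed here.

**Related work.** Measure-preserving $1/k$-Hölder curves onto $[0,1]^k$ are classical [3]. Composed with a quantile function, they give the exponent $1/k$ for every distribution with a uniform component. Badger and Palmer [4] and Shchepin [5] recently constructed surjections between cubes with the best possible Hölder exponent. Here the law of the map is prescribed too, which can lower the exponent. For $l=k$ and densities bounded above and below, generators come from the prescribed Jacobian equation [6, 7]. Approximate generation from few latent variables is studied in [8, 9, 10]. Isoperimetry was used to limit Lipschitz generators in [11, 12]. To our knowledge, the exponents found here for singular distributions and unbounded densities are new.

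The proofs borrow several ideas. Maps built from nested latent cubes appear in Kaufman [13] and in Badger and Schul [14]. Correcting masses by successive bisection follows Rivière and Ye [7]. Our noise maps imitate random fields with bounded local times [15], and we analyze them by the martingale method of Shmerkin and Suomala [16]. The covering step in Theorem 2.2 is the one used for boxing inequalities [17].

**Outline of this paper.** Section 2 states the results, Section 3 gives examples, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2 THEORETICAL ANALYSIS

### 2.1 Preliminaries

Let $\mathcal X=[0,1]^k$ be the **output space** and $\mathcal Z=[0,1]^l$ the **latent space**, with uniform distributions $\lambda_k$ and $\lambda_l$. We use the maximum norm. We write $B(x,r)$ for a closed ball and $A^r=\{x:\operatorname{dist}(x,A)\le r\}$.

A **generator** of $P$ is a map $g:\mathcal Z\to\mathcal X$ with $g_\#\lambda_l=P$. A continuous generator is automatically a surjection onto the support of $P$.

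Write $s=n+\alpha$ with $n\ge0$ an integer and $0<\alpha\le1$. Let $\|g\|_s$ be the sum of the uniform norms of the derivatives of order at most $n$ and the $\alpha$-Hölder constants of those of order $n$. We call $g$ **$s$-smooth** if $\|g\|_s<\infty$. Thus $1$-smooth means Lipschitz. The **critical smoothness** of $P$ is

$$s_l(P):=\sup\{s>0:\ P\text{ has an $s$-smooth generator on }[0,1]^l\}.$$

We will often assume the following.

- **(A1)** $P=(1-\varphi)\nu+\varphi\lambda_k$ for a distribution $\nu$ on $\mathcal X$ and some $\varphi\in(0,1)$.
- **(A2)** There are $\delta\in[0,k]$ and $C_0$ such that $\nu(B(x,r))\le C_0r^\delta$ for all $x$ and $r>0$.

Under these assumptions we put

$$s^*:=\frac1{k-\delta+\delta/l}. \tag{1}$$

### 2.2 Constructing Generators

**Theorem 2.1.** *Suppose (A1)–(A2) hold. For every $s\in(0,s^*)$, $P$ has an $s$-smooth generator $g$, with*

$$\|g\|_s\le C\big(\varphi^{-1}\log(2/\varphi)\big)^s,$$

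*where $C$ depends only on $k,l,\delta,s$ and $C_0$.*

For $l=1$ the threshold is the exponent $1/k$ of a space-filling curve. If $\delta>0$, every further latent variable raises it.

The form of (1) has a simple reason. An output cell of diameter $r$ needs a latent region of volume up to $r^\delta$, whose boundary has area about $r^{\delta(1-1/l)}$. To leave the cell, the generator needs a layer of thickness $r^{1/s}$ around that region. The uniform component offers this layer a mass of about $r^k$. The two masses balance at $s=s^*$. The work in the proof is to spread every layer with bounded density while keeping all masses exact.

### 2.3 An Isoperimetric Obstruction

**Theorem 2.2.** *Let $P$ be any distribution with an $s$-smooth generator, and let $\theta\in(0,1)$. There is $c>0$ such that*

$$P(A^r\setminus A)\ \ge\ c\,\min\big\{P(A),\ P(A)^{1-1/l}\,r^{1/s}\big\} \tag{2}$$

*for all $r\in(0,1]$ and all Borel sets $A$ with $0<P(A)\le1-\theta$ and $\operatorname{diam}A\le r/\theta$. If $s\le1$, the condition on the diameter can be dropped.*

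This inequality is most restrictive when the data contain heavy, isolated clusters.

- **(A3)** $\delta<k$, and there are radii $r_i\to0$ and Borel sets $A_i$ with $\operatorname{diam}A_i=O(r_i)$, $\ \nu(A_i)\ge r_i^{\delta+o(1)}$ and $\nu(A_i^{r_i}\setminus A_i)=0$.

A point mass satisfies (A2)–(A3) with $\delta=0$. For $0<\delta<k$, so does the natural measure on the Cantor dust obtained by repeatedly keeping the $2^k$ corner cubes of ratio $2^{-k/\delta}$.

**Theorem 2.3.** *If (A1)–(A3) hold, then $s_l(P)=s^*$ for every $l$. Moreover, let $1\le q<\infty$. Every distribution on $\mathcal X$ whose density lies in $L^q$ and is bounded away from zero satisfies*

$$s_l(P)\ \ge\ \frac{lq}{k\,(l+q-1)}, \tag{3}$$

*and there is one such distribution with equality for all $l$.*

The latent dimension and the integrability exponent enter (3) symmetrically. For $q>1$, all these densities have continuously differentiable generators in some latent dimension if and only if $q>k$. In that case every $l>k(q-1)/(q-k)$ suffices.

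### 2.4 Unions of Manifolds

We now drop (A1). A **patch** of dimension $n\ge0$ is a bi-Lipschitz image of $[0,1]^n$ in $\mathcal X$.

- **(A4)** $P=\sum_{\sigma\in\Sigma}P_\sigma$, where $\Sigma$ is a finite family of patches with connected union. In the coordinates of $\sigma$, the measure $P_\sigma$ has a density bounded above and away from zero.
- **(A5)** Whenever $\sigma,\sigma'\in\Sigma$ meet, $\sigma\cap\sigma'$ is a patch, and $\operatorname{dist}(x,\sigma\cap\sigma')\le C\operatorname{dist}(x,\sigma')$ for all $x\in\sigma$.

Assumption (A5) excludes tangencies. It holds for nested patches and for arbitrary convex polytopes. For two patches that meet, define

$$\operatorname{gap}(\sigma,\sigma'):=\max\{\dim\sigma,\dim\sigma'\}-\dim(\sigma\cap\sigma').$$

The **bottleneck codimension** $\kappa$ is the least integer $\kappa\ge0$ for which the pairs with gap at most $\kappa$ form a connected graph on $\Sigma$. Let $d$ be the largest dimension of a patch.

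**Theorem 2.4.** *Suppose (A4)–(A5) hold and $\kappa\ge2$. Then, for every $l$,*

$$s_l(P)=\min\Big\{\frac ld,\ \frac1\kappa\Big\}.$$

Latent variables beyond the first $\lceil d/\kappa\rceil$ therefore bring no gain in the exponent.

Taking $\mathcal X$ itself as one of two patches brings us back to (A1). The next theorem shows that dust and patches are the two extremes among data of a given dimension.

**Theorem 2.5.** *Suppose (A1)–(A2) hold with $\delta<k-1$, and the support of $\nu$ can be covered by $O(r^{-\delta})$ balls of radius $r$ as $r\to0$. Then*

$$\frac1{k-\delta+\delta/l}\ \le\ s_l(P)\ \le\ \min\Big\{\frac lk,\ \frac1{k-\delta}\Big\}.$$

*In particular, $s_l(P)\to1/(k-\delta)$ as $l\to\infty$. The lower bound is attained for every such $\delta$, and the upper bound for every such integer $\delta$.*

## 3 EXAMPLES

The table gives $s_l(P)$ for five distributions in output dimension $k=4$. All entries follow from Theorems 2.3 and 2.4.

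| Distribution | $l=1$ | $l=2$ | $l=3$ | $l\to\infty$ |
|---|---|---|---|---|
| Point mass plus uniform | 1/4 | 1/4 | 1/4 | 1/4 |
| Uniform on two 4-cubes sharing only an edge | 1/4 | 1/3 | 1/3 | 1/3 |
| 2-dimensional dust plus uniform | 1/4 | 1/3 | 3/8 | 1/2 |
| 2-dimensional patch plus uniform | 1/4 | 1/2 | 1/2 | 1/2 |
| Worst $L^8$ density bounded away from zero | 1/4 | 4/9 | 3/5 | 2 |

With one latent variable the five exponents coincide. In the first row no latent dimension improves on the space-filling curve. In the last row, eight latent variables give a continuously differentiable generator.

The fourth row is typical of data on a manifold. For a patch of dimension $\delta\le k/2$ mixed with the uniform distribution, where $k\ge3$, two latent variables already give the best exponent, however large $\delta$ is.

## 4 CONCLUSIONS

For the singular distributions considered here, additional latent variables remove only part of the roughness of a space-filling generator. We determined that part exactly for Cantor-like data, for $L^q$ densities and for unions of patches.

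Three questions remain open: 1) When is the supremum defining $s_l(P)$ attained? 2) When does a union of smooth patches with $\kappa=1$ have a Lipschitz generator? 3) Which property of a connected fractal fixes its place between the bounds of Theorem 2.5?

## A.1: Noise maps

Throughout the Appendix, $c$ and $C$ are positive constants that may change from line to line. Cubes are axis-parallel. A **lattice cube** of side $t$ is a set $t(v+[0,1]^l)$ with $v\in\mathbb Z^l$.

Fix $H>0$ and a smooth $\psi\ge0$, supported in $(-1,1)^l$, whose integer translates sum to $1$. For $m\ge0$ and $v\in\mathbb Z^l$, let $\xi_{m,v}$ be uniform on $[\frac14,\frac34]^k$. These variables depend on $v$ only modulo $2^m$ and are otherwise independent. Define

$$N(w)=(1-2^{-H})\sum_{m\ge0}2^{-mH}\sum_{v\in\mathbb Z^l}\xi_{m,v}\,\psi(2^mw-v). \tag{4}$$

Every realization is $\mathbb Z^l$-periodic and takes values in $[\frac14,\frac34]^k$. It is $s$-smooth for all $s<H$, because level $m$ has norm $O(2^{m(s-H)})$.

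Call a family of continuous maps on $[0,1]^l$ **thin** if, for every $\gamma>0$, it has $\eta$-nets in the uniform norm of size $\exp(O(\eta^{-\gamma}))$. A family bounded in $\|\cdot\|_n$ has $\eta$-nets of size $\exp(O(\eta^{-l/n}))$ [18]. Hence a family bounded in every $\|\cdot\|_n$ is thin.

**Lemma A.1.** *Let $0<\beta\le k$ and $H\beta<l$, and let $\mathcal H$ be a thin family of maps into $\mathbb R^k$. Almost surely there is $C$ such that*

$$\lambda_l\{w:|N(w)-a(w)|<r\}\le Cr^\beta\qquad\text{for all }a\in\mathcal H,\ r>0.$$

*Proof.* Let $N_{<m}$ be the sum of the levels below $m$. For every $w$, some weight $\psi(2^mw-v)$ is at least $2^{-l}$, and the same holds at level $m+1$. So $N(w)-N_{<m}(w)$ is a sum of independent vectors, two of which are uniform on cubes of side comparable to $2^{-mH}$. It therefore has a density $f_{m,w}$ with

$$f_{m,w}\le C2^{mHk},\qquad \operatorname{Lip}(f_{m,w})\le C2^{mH(k+1)},\qquad \operatorname{supp}f_{m,w}\subset[0,2^{-mH}]^k. \tag{5}$$

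For each fixed $a$, the sequence

$$L_m(a):=\int_{[0,1]^l}f_{m,w}\big(a(w)-N_{<m}(w)\big)\,dw$$

is a martingale, since $f_{m,w}$ is the convolution of $f_{m+1,w}$ with the law of level $m$ at $w$.

Let $m\ge1$ and condition on the levels below $m$. Split $L_{m+1}(a)$ into integrals over dyadic cubes of side $2^{-m}$. Each piece lies in $[0,U]$ with $U=C2^{m(Hk-l)}$, and depends only on the $\xi_{m,v}$ at the vertices of its cube. Sorting the cubes by the parities of their coordinates gives $2^l$ classes, each consisting of independent pieces.

Suppose $Y_i\in[0,U]$ are independent with total mean $\mu$, and $0<\eta\le1$. Since $\mathbb E e^{\eta Y_i/U}\le\exp(\eta(1+\eta)\mathbb EY_i/U)$, we have

$$\mathbb P\Big(\sum_iY_i>(1+\eta)\mu+x\Big)\le e^{-\eta x/U}.$$

Apply this to each class with $\gamma=(l-H\beta)/3$, $\ \eta=\eta_m=2^{-m\gamma}$ and $x=\eta_m2^{mH(k-\beta)}$. Except with probability $2^l\exp(-c2^{m\gamma})$,

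$$L_{m+1}(a)\le(1+\eta_m)L_m(a)+2^l\eta_m2^{mH(k-\beta)}. \tag{6}$$

The family $\mathcal H'=\{a+y:a\in\mathcal H,\ y\in\mathbb R^k,\ |y|\le2\}$ is thin. It has a net of mesh $\eta_m2^{-mH(k+1)}$ and size $\exp(o(2^{m\gamma}))$. By the Borel–Cantelli lemma, almost surely (6) holds on the whole net for all large $m$. By (5), passing to a nearest net point changes $L_m$ and $L_{m+1}$ by $O(\eta_m)$. So the finite numbers

$$M_m:=2^{-mH(k-\beta)}\sup_{a\in\mathcal H'}L_m(a)$$

satisfy $M_{m+1}\le(1+\eta_m)M_m+C\eta_m$ for large $m$. They are therefore bounded.

It suffices to treat $r=2^{-mH}$. If $|N(w)-a(w)|<r$, the support of $f_{m,w}$ lies within $2r$ of $a(w)-N_{<m}(w)$. Hence

$$\lambda_l\{|N-a|<r\}\le\int_{|y|\le2r}L_m(a+y)\,dy\le4^kM_m\,r^\beta.\qquad\square$$

The next lemma allows us to pass from one scale of noise to the next while keeping the density bounded.

**Lemma A.2.** *Let $H<l/k$, $b>1$ and constants $B_1,B_2,\ldots$ be given. There are realizations $N_0,N_1$ of (4) and a constant $C_1$ with the following property. Let $(N,N')$ be $(N_0,N_1)$ or $(N_1,N_0)$, let $v\in\mathbb Z^l$, and let*

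$$G(w)=a(w)+D(w)N(w)+D'(w)N'\big((v+w)/b\big),\qquad w\in[0,1]^l. \tag{7}$$

*Assume that $D,D'$ are diagonal matrices and that $a-a(0)$, $D$ and $D'$ have $\|\cdot\|_n$-norm at most $B_n$ for all $n$. Assume also that, at each $w$, one of the two matrices has all diagonal entries at least $\frac14$. Then $G_\#\lambda_l$ has a density bounded by $C_1$.*

*Proof.* Draw $N_0,N_1$ independently. By translation we may assume $a(0)=0$. Then $G$ is uniformly bounded, and it suffices to prove $\lambda_l\{|G-x|<r\}\le Cr^k$ for $x$ in a fixed bounded set.

Where $D\ge\frac14$, the inequality $|G-x|<r$ implies $|N-\tilde a|<4r$, with

$$\tilde a(w)=\max\{D(w),\tfrac14\}^{-1}\Big(x-a(w)-D'(w)N'\big((v+w)/b\big)\Big).$$

The maximum is taken in each diagonal entry. Translates of a periodic Hölder function have nets of polynomial size. So, for fixed $N'$, the maps $\tilde a$ are Lipschitz functions of members of finitely many thin families, and they form a thin family. Lemma A.1 applies conditionally on $N'$, with $\beta=k$.

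Where $D'\ge\frac14$, substitute $w'=(v+w)/b$. This variable ranges over at most $2^l$ unit lattice cubes, and periodicity lets us move each of them to $[0,1]^l$. Then $w=bw'-y$ with $y$ in a bounded set, and $N'(w')$ lies within $4r$ of

$$\big[\max\{D',\tfrac14\}^{-1}(x-a-DN)\big]\big(\pi(bw'-y)\big).$$

Here $\pi$ is the coordinatewise projection onto $[0,1]^l$. For fixed $N$, the maps in brackets form a thin, uniformly Hölder family, so these compositions form a thin family too. Lemma A.1 applies conditionally on $N$.

For a fixed constant, each of these estimates defines a uniformly closed set of pairs $(N_0,N_1)$, by Fatou's lemma. The events are thus measurable. By Fubini's theorem, almost every pair satisfies all the estimates with some constant. $\square$

## A.2: Proofs

### Proof of Theorem 2.1

We prove a relative version, which is also needed for Theorem 2.4. Fix $s<H<s^*$, and note that $s^*\le l/k$. Put $b=2^{1/(kH)}$. Take $N_0,N_1$ from Lemma A.2, for any constants $B_n$ that are sufficiently large in terms of $k,l,n$. Write $N_j=N_{j\bmod2}$ and $t_j=t_0b^{-j}$.

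**Proposition A.3.** *Suppose (A1)–(A2) hold. There is $c_*>0$, independent of $\varphi$, such that the following holds whenever $0<t_0\le\frac12$ and $t_0\log(1/t_0)\le c_*\varphi$. Let $g_0:\mathcal Z\to\mathcal X$ be $s$-smooth and equal to $N_0(z/t_0)$ on an open cube $S_0\subset\mathcal Z$. Suppose $g_0$ maps the restriction of $\lambda_l$ to $\mathcal Z\setminus S_0$ to a measure of density at most $\varphi/4$. Then $P$ has a generator $g$ with $g=g_0$ outside $S_0$ and $\|g-g_0\|_s\le Ct_0^{-s}$.*

Theorem 2.1 follows by taking $S_0=(0,1)^l$, $\ g_0(z)=N_0(z/t_0)$ and $t_0=c\varphi/\log(2/\varphi)$.

*Proof.* Let $\mathcal Q_0=\{\mathcal X\}$. Obtain the partition $\mathcal Q_{j+1}$ by halving each cell of $\mathcal Q_j$, cycling through the coordinates and assigning the cut to the upper half. A cell $Q\in\mathcal Q_j$ has volume $2^{-j}$, diameter $O(2^{-j/k})$ and mass $P(Q)\le C2^{-j\delta/k}$.

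Let $T_Q$ be the coordinatewise increasing affine map of $\mathcal X$ onto $\overline Q$. The map

$$n_Q(z):=T_Q\big(N_j(z/t_j)\big)$$

takes values in the interior of $Q$.

We construct maps $g_j$ and, for each $Q\in\mathcal Q_j$, a finite family $\mathcal F_Q$ of open cubes with union $R_Q$. All cubes of level $j$ are pairwise disjoint. The complement of $\bigcup_QR_Q$ is called **frozen**, and the map is never changed there again. We maintain four properties:

1. $g_j=n_Q$ on $R_Q$.
2. $\lambda_l(g_j^{-1}Q)=P(Q)$.
3. $\#\mathcal F_Q\le K_j$, where $K_0=1$ and $K_{j+1}=K_j+2^l\lceil\log_2(1/t_{j+1})\rceil$.
4. The frozen part of $\lambda_l$ is mapped to a measure of density at most $\varphi/2$.

They hold for $j=0$ with $\mathcal F_{\mathcal X}=\{S_0\}$. Assume they hold at level $j$. By properties 1 and 2, every cube of this level has side at most $\ell_j:=C2^{-j\delta/(kl)}$. Fix a cell $Q$ with lower half $Q_0$ and upper half $Q_1$, and put $t=t_{j+1}$.

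*Step 1: splitting the latent region.* For an open cube $S$, let $S^-$ be the possibly empty cube obtained by moving each face inward by $2t$. Put $E=\bigcup_{S\in\mathcal F_Q}S^-$. Order $E$ by listing these cubes and ordering the points of each one lexicographically by their dyadic addresses in that cube. For $0\le\tau\le\lambda_l(E)$, let $E_1$ be the initial segment of volume $\tau$, and let $E_0=E\setminus E_1$.

Up to null sets, at most one listed cube is shared by $E_0$ and $E_1$. In every generation, at most one of its dyadic subcubes is shared. Subdivide until the shared cube has side at most $t$. This decomposes $E$ into at most one such small cube and at most $K_{j+1}$ **pure** cubes, each lying in $E_0$ or in $E_1$. Let $\mathcal F_{Q_i}$ consist of the nonempty cubes $S^-$ with $S\subset E_i$ pure.

Let $\rho$ be a smooth probability density supported in $[-1,1]^l$. Put $\rho_t=t^{-l}\rho(\cdot/t)$ and $\chi_i=\rho_t*\mathbb 1_{E_i}$. These functions have compact support in $R_Q$. On $R_Q$ define

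$$g_{j+1}=(1-\chi_0-\chi_1)\,n_Q+\chi_0\,n_{Q_0}+\chi_1\,n_{Q_1}. \tag{8}$$

Properties 1 and 3 now hold at level $j+1$. By convexity, $R_Q$ is still mapped into $Q$, so $Q$ still receives mass $P(Q)$.

*Step 2: the newly frozen set.* The set $R_Q\setminus(R_{Q_0}\cup R_{Q_1})$ lies within $2t$ of the boundaries of at most $3K_{j+1}$ cubes of side at most $\ell_j$. It is therefore covered by $CK_{j+1}(1+\ell_j/t)^{l-1}$ lattice cubes of side $t$.

We have $T_Q^{-1}T_{Q_i}(x)=\Delta x+\frac i2e$, where $e$ is a coordinate vector and $\Delta$ is diagonal with entries $1$ or $\frac12$. On a lattice cube, write $z=t(v+w)$ and apply $T_Q^{-1}$ to the right side of (8). The result has the form (7), with

$$a=\tfrac12\chi_1e,\qquad D=(\chi_0+\chi_1)\Delta,\qquad D'=(1-\chi_0-\chi_1)I.$$

All $w$-derivatives of $\chi_i$ are bounded in terms of $\rho$ alone. By Lemma A.2, each lattice cube contributes density at most $C_12^jt^l$.

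The contributions of different cells $Q$ lie in disjoint sets. So, for every choice of the parameters $\tau$, the frozen density increases by at most

$$CK_{j+1}\,2^j\,t\,(t+\ell_j)^{l-1}\ \le\ CK_{j+1}\,t_0\,2^{-\varepsilon j},\qquad \varepsilon:=\frac1k\Big(\frac1H-\frac1{s^*}\Big)>0.$$

Here we used $1/s^*=k-\delta(1-1/l)\ge k/l$. Since $K_{j+1}\le C(j+1)^2\log(1/t_0)$, the increases over all levels sum to at most $Ct_0\log(1/t_0)$. For small $c_*$ this is at most $\varphi/4$, which gives property 4.

*Step 3: exact masses.* The quantity $F(\tau)=\lambda_l(g_{j+1}^{-1}Q_1)$ does not depend on the choices made for other cells. The map $g_{j+1}$ depends continuously on $\tau$ in the uniform norm. By properties 1 and 4, its law gives no mass to $\partial Q_1$. Hence $F$ is continuous.

At $\tau=0$ only frozen points reach $Q_1$. By (A1),

$$F(0)\le\tfrac\varphi2\lambda_k(Q_1)<P(Q_1).$$

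At $\tau=\lambda_l(E)$ the same argument applies to $Q_0$, so $F(\tau)>P(Q_1)$. Choose $\tau$ with $F(\tau)=P(Q_1)$. Property 2 then holds for both halves, and the induction is complete.

*Step 4: convergence.* The difference $g_{j+1}-g_j$ is the sum over $Q$ of the maps $\sum_i\chi_i(n_{Q_i}-n_Q)$. These have disjoint supports, and each has norm at most $C2^{-j/k}t_{j+1}^{-s}$. Therefore

$$\|g_{j+1}-g_j\|_s\le Ct_0^{-s}\,2^{-j(1-s/H)/k}.$$

This is summable, so $g_j$ converges to a map $g$ with the stated bound. Property 2 implies $(g_j)_\#\lambda_l\to P$ weakly. Thus $g_\#\lambda_l=P$. $\square$

### Proof of Theorem 2.2

Let $g$ be the generator. Put $E=g^{-1}A$, $\ E'=g^{-1}A^r$ and $e_0=\theta(1-\theta)/(2l)$. Constants may depend on $g,s,l,\theta$.

We use the following observation. If $E$ fills a fraction $e$ of a segment $J$, then for every integer $n\ge1$ it fills the same fraction of some subsegment of length $|J|/n$. To see this, average over $n$ equal pieces and then slide a window continuously.

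*Step 1: segments.* Suppose $E$ fills a fraction $e\in[e_0,1-e_0]$ of an axis-parallel segment $J\subset\mathcal Z$. We claim that

$$|J\cap(E'\setminus E)|\ge c\min\{|J|,r^{1/s}\}. \tag{9}$$

Choose $t=c\,r^{1/s}$ so that, on every segment of length at most $t$, $g$ is within $r/4$ of a Taylor polynomial $p$ of degree at most $n=\lceil s\rceil-1$. Pass to a subsegment $J_1$ with the same fraction $e$ and with $\frac12\min\{|J|,t\}\le|J_1|\le t$.

If $s\le1$, then $p$ is constant. Otherwise fix $x\in A$, so that $|p-x|\le r/\theta+r/4$ on $E\cap J_1$. The classical inequalities of Remez and Markov, applied to each coordinate, state that

$$\sup_{J_1}|p-x|\le(4/e)^n\sup_{E\cap J_1}|p-x|,\qquad \sup_{J_1}|p'|\le\frac{2n^2}{|J_1|}\sup_{J_1}|p-x|.$$

In both cases $|p'|\le Cr/|J_1|$ on $J_1$.

Pass to a further subsegment $J_2$ of length $|J_1|/\lceil2C\rceil$, again with fraction $e$. On $J_2$ the oscillation of $g$ is at most $r$. Since $J_2$ meets $E$, it lies in $E'$. At least a fraction $e_0$ of it lies outside $E$, which proves (9).

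*Step 2: cubes.* Suppose $E$ fills a fraction exactly $1-\theta$ of a cube $S\subset\mathcal Z$ of side $u$. Let $e_i$ be the fraction it fills of a uniformly chosen segment crossing $S$ in direction $i$. The Efron–Stein inequality for $\mathbb 1_E$ reads

$$\theta(1-\theta)\le\sum_{i=1}^l\mathbb E\big[e_i(1-e_i)\big].$$

Some term is at least $2e_0$. In that direction, $e_i\in[e_0,1-e_0]$ with probability at least $e_0$. Integrating (9) gives

$$\lambda_l\big(S\cap(E'\setminus E)\big)\ge c\,\omega(u^l),\qquad \omega(V):=\min\{V,V^{1-1/l}r^{1/s}\}.$$

*Step 3: covering.* For almost every $z\in E$, the fraction of $E$ in the cube $(1-u)z+u\mathcal Z$ tends to $1$ as $u\to0$. At $u=1$ it equals $P(A)\le1-\theta$. So one of these cubes is of the kind treated in Step 2.

By the Vitali covering lemma, there are disjoint cubes of this kind with total volume at least $5^{-l}P(A)$. The function $\omega$ is nondecreasing and subadditive. Summing over these cubes gives (2). $\square$

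### Proof of Theorem 2.3

Theorem 2.1 gives $s_l(P)\ge s^*$. Conversely, suppose $P$ has an $s$-smooth generator. By (A3), $P(A_i)\le1-\varphi+o(1)$ and $P(A_i^{r_i}\setminus A_i)\le Cr_i^k$. Theorem 2.2 with a small $\theta$ yields

$$Cr_i^k\ \ge\ \min\big\{r_i^{\delta+o(1)},\ r_i^{\delta(1-1/l)+1/s+o(1)}\big\}.$$

Since $\delta<k$, this forces $k\le\delta(1-1/l)+1/s$, that is, $s\le s^*$.

A density in $L^q$ that is bounded away from zero satisfies (A1). By Hölder's inequality it satisfies (A2) with $\delta=k(1-1/q)$. Substituting in (1) gives (3).

For equality, let $A_i$, $i\ge3$, be the cube of side $r_i=2^{-i^2}$ with lower corner $2^{-i}(1,\ldots,1)$. Let $\nu$ have density proportional to

$$\sum_{i\ge3}2^{-i}r_i^{-k/q}\,\mathbb 1_{A_i}.$$

This function lies in $L^q$. Each $A_i$ is at distance more than $r_i$ from the others, and $\nu(A_i)=c\,2^{-i}r_i^\delta$. So (A3) holds, and $P=\frac12(\nu+\lambda_k)$ gives equality. $\square$

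### Proof of Theorem 2.4

We first construct generators with prescribed boundary values. Write $z=(u,y)\in[0,1]\times[0,1]^{l-1}$, where $[0,1]^0$ is a point. Call a map $h$ on $[0,1]^{l-1}$ **$\beta$-spread** if $\lambda_{l-1}(h^{-1}B(x,r))\le Cr^\beta$ for all $x$ and $r>0$.

**Lemma A.4.** *Let $0<s<H<\min\{1,l/k\}$. Let $h,h':[0,1]^{l-1}\to\mathcal X$ be $H$-Hölder, and suppose each is $\beta$-spread for some $\beta>k-1/H$. Then every distribution on $\mathcal X$ whose density is bounded above and away from zero has an $s$-smooth generator $g$ with $g(0,\cdot)=h$ and $g(1,\cdot)=h'$.*

*Proof.* Such a distribution satisfies (A1)–(A2) with $\delta=k$. We construct a starting map for Proposition A.3, using the notation introduced there.

Extend $h$ to $\mathbb R^{l-1}$ by projection onto the cube. For a fixed smooth probability density $\rho$ supported in $[-1,1]^{l-1}$, set

$$\tilde h(u,y)=\int h(y-uy')\rho(y')\,dy'.$$

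This map is $H$-Hölder on $\{u\ge0\}$, takes values in $\mathcal X$ and equals $h$ at $u=0$. Its derivatives of order $n\ge1$ are $O(u^{H-n})$.

Put $\epsilon_j=2^{-j/k}$, so that $t_j^H\le\epsilon_j$, and let

$$f_j(z)=(1-\epsilon_j)\tilde h(z)+\epsilon_jN_j(z/t_j).$$

Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,2]$ and $1$ on $[2b,\infty)$. On the **layer** $2t_{j+1}\le u\le2t_j$, $j\ge0$, define

$$g_0=\chi f_j+(1-\chi)f_{j+1},\qquad\chi=\zeta(u/t_{j+1}).$$

Set $g_0(0,\cdot)=h$. Near $u=1$ do the same with $h'$, replacing $u$ by $1-u$ in $\tilde h$ and $\chi$. For $2t_0\le u\le1-2t_0$, put $g_0=f_0=N_0(z/t_0)$. The definitions agree where they meet.

On layer $j$, the map $g_0-\tilde h$ has size at most $\epsilon_j$ and $s$-Hölder constant at most $C\epsilon_jt_j^{-s}$. The numbers $\epsilon_jt_j^{-s}$ are bounded in $j$, and layer $j$ is at distance at least $ct_j$ from all nonadjacent layers. Hence $g_0$ is $s$-smooth.

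Consider a lattice cube of side $t=t_{j+1}$ that meets layer $j$. It lies in $\{u\ge t\}$. On it, the formula for $g_0/\epsilon_j$ has the form (7), with

$$D=2^{-1/k}(1-\chi)I,\qquad D'=\chi I,\qquad a=\big(\epsilon_j^{-1}-\chi-2^{-1/k}(1-\chi)\big)\tilde h.$$

Since $t^H\le\epsilon_j$, the $w$-derivatives of these maps are bounded independently of $j$ and $t_0$. Choose the constants $B_n$ to cover these bounds as well. By Lemma A.2, the part of the layer in this cube contributes density at most $C_1t^l\epsilon_j^{-k}$.

That contribution is supported within $C\epsilon_j$ of $h(y)$, for any point $(u,y)\in\mathcal Z$ of the cube. If its support contains $x$, then $h$ maps $B(y,t)\cap[0,1]^{l-1}$ into $B(x,C\epsilon_j)$. These sets have measure at least $t^{l-1}$ and bounded overlap. As $h$ is $\beta$-spread, at most $C\epsilon_j^\beta t^{1-l}$ cubes contribute at $x$. So all layers together contribute density at most

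$$C\sum_jt_j\,\epsilon_j^{\beta-k}=Ct_0\sum_j\epsilon_j^{1/H+\beta-k}=O(t_0).$$

The same bound holds near $u=1$.

Let $S_0=(2t_0,1-2t_0)^l$. On the rest of $\mathcal Z\setminus S_0$ we have $g_0=N_0(z/t_0)$. That set is covered by $O(t_0^{1-l})$ lattice cubes of side $t_0$, so it also contributes density $O(t_0)$. For small $t_0$, Proposition A.3 applies. $\square$

*Lower bound.* Let $s<H<\min\{l/d,1/\kappa\}$. Choose a walk $\sigma_1,\ldots,\sigma_n$ that visits every patch and whose consecutive gaps are at most $\kappa$. Dividing each $P_\sigma$ equally among its visits, write $P=\sum_iw_iP_i$, where $P_i$ is a distribution on $\sigma_i$.

Fix $1\le i<n$. Put $d'=\max\{\dim\sigma_i,\dim\sigma_{i+1}\}$ and $d_0=\dim(\sigma_i\cap\sigma_{i+1})$. The choice of $H$ gives

$$d'-\frac1H<\min\Big\{d_0,\ \frac{l-1}H\Big\}. \tag{10}$$

We claim there is an $H$-Hölder map $h_i:[0,1]^{l-1}\to\sigma_i\cap\sigma_{i+1}$ that is $\beta$-spread for some $\beta>d'-1/H$. If the right side of (10) is zero, take a constant map and $\beta=0$. Otherwise choose $\beta>0$ strictly between the two sides, and choose $H'>H$ with $H'\beta<l-1$. Apply Lemma A.1 with dimensions $l-1$ and $d_0$, exponent $H'$ and a bounded family of constant maps. Composing a realization with the bi-Lipschitz chart of $\sigma_i\cap\sigma_{i+1}$ gives $h_i$.

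Put $h_0=h_1$ and $h_n=h_{n-1}$. Bi-Lipschitz charts preserve spreading and Hölder exponents below $1$. So Lemma A.4, applied in the chart of $\sigma_i$, gives an $s$-smooth generator of $P_i$ with boundary values $h_{i-1}$ and $h_i$. If $\sigma_i$ is a point, use the constant map instead.

Place these generators side by side in the coordinate $u$, rescaled to widths $w_1,\ldots,w_n$. They agree on common faces, so they form an $s$-smooth generator of $P$.

*Upper bound.* Since $1/\kappa<1$, it suffices to consider an $s$-smooth generator with $s\le1$. Its image has Hausdorff dimension at most $l/s$ and contains a patch of dimension $d$. Hence $s\le l/d$.

By minimality of $\kappa$, we can split $\Sigma$ into nonempty groups $\Sigma_1,\Sigma_2$ such that patches from different groups are disjoint or have gap at least $\kappa$. List all patches in order of nondecreasing dimension. For small $r$, let $A$ be the set of points $x$ for which the first listed patch within distance $r$ of $x$ exists and belongs to $\Sigma_1$.

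Call a point $x\in\sigma$ **good for $\sigma$** if no patch $\sigma'$ from the other group with $\dim\sigma'\le\dim\sigma$ comes within $2r$ of $x$. For such a point, $B(x,r)$ lies in $A$ if $\sigma\in\Sigma_1$, and it misses $A$ if $\sigma\in\Sigma_2$.

By (A5), for small $r$ every other point of $\sigma$ lies within $Cr$ of a patch $\sigma\cap\sigma'$ of dimension at most $\dim\sigma-\kappa$. These points have $P_\sigma$-mass $O(r^\kappa)$. Therefore, as $r\to0$,

$$P(A^{r/2}\setminus A)=O(r^\kappa),\qquad P(A)\to\sum_{\sigma\in\Sigma_1}P_\sigma(\mathcal X)\in(0,1).$$

Theorem 2.2 gives $r^{1/s}=O(r^\kappa)$, so $s\le1/\kappa$. $\square$

### Proof of Theorem 2.5

The lower bound is Theorem 2.1. For the upper bound it suffices to consider an $s$-smooth generator with $s\le1$, because $1/(k-\delta)<1$. It is a surjection onto $\mathcal X$, so $s\le l/k$.

Let $A$ be the support of $\nu$. Then $P(A)=1-\varphi$ and $P(A^r\setminus A)=O(r^{k-\delta})$. Theorem 2.2 gives $s\le1/(k-\delta)$.

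By Theorem 2.3, the lower bound is attained by the Cantor dust of Section 2.3, or by a point mass if $\delta=0$. For integer $\delta$, apply Theorem 2.4 to the family consisting of $\mathcal X$ and one patch of dimension $\delta$. It has $d=k$ and $\kappa=k-\delta$, so it attains the upper bound. $\square$
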